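\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Memory Complexity of Optimal Window Design for Weighted Average Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gokcesu and Gokcesu reduced the choice of the best tapered window for a moving average smoother to a projection onto a polytope, which is built from all autocorrelations of a signal of length $N$. We determine how much of this information is needed. To find a window whose squared loss is within a factor $1+\eps$ of the optimum, an algorithm that reads the samples in time order must retain $\Omega(\min\{N,\eps^{-2/3}\})$ bits if it is randomized, and $\Omega(\min\{N,\eps^{-1}\})$ bits if it is deterministic, even with a constant number of passes. We match both bounds up to a factor $\polylog N$ in one pass, with summaries that approximate the loss of every tapered window at once. The same bounds hold for choosing the length of a plain moving average.
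\end{abstract}

\section{Introduction}

A weighted moving average removes noise from a signal by replacing each sample with an average of its neighbors. Its quality depends on the weights, which are commonly chosen by leave-one-out cross-validation: each sample is predicted from the others, and the total squared error is minimized \cite{wand}. Usually the shape of the window is fixed and only its length is tuned.

Gokcesu and Gokcesu optimize over all tapered windows instead, i.e., over all weights that do not increase away from the center. For one weighted least squares criterion, they show that a rectangle is always optimal \cite{rect}. For the leave-one-out criterion, they show that the best window is obtained by projecting the origin onto a polytope generated by the rectangles \cite{source}. This polytope is computed from the autocorrelations at all lags, so its description is about as long as the signal. It is natural to ask whether a much smaller summary would do, particularly when the samples arrive one at a time.

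Related streaming problems have been studied. The ASAP system tunes the length of a moving average on a stream, under a criterion designed for visualization \cite{asap}. BRAID approximates lagged correlations of smooth signals from block averages at several scales \cite{braid}. Linear sketches have been used to detect periods and cyclic shifts \cite{crouch}, and to estimate autocorrelations of multichannel data \cite{huang}. None of these works bounds the memory needed for a near-optimal window. General streaming least squares needs memory quadratic in the number of unknowns \cite{clarkson}, which here is more than the signal itself. To our knowledge, neither a lower bound nor a sublinear upper bound was known for the problem of \cite{source}.

We use several existing tools. Reductions from the Gap-Hamming problem go back to Indyk and Woodruff \cite{indyk}, and we rely on the optimal bound of Chakrabarti and Regev \cite{ghd}. Our deterministic summary combines multiscale blocks, as in \cite{braid}, with the moment expansions of the fast Gauss transform \cite{gauss}. Our randomized summary applies the recursive sketch of Braverman and Ostrovsky \cite{recursive} to the Fourier coefficients of the signal. Composing a sketch with the Fourier transform is an idea of \cite{crouch}.

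In this work, we show that the memory needed for relative accuracy $\eps$ is $\min\{N,\eps^{-2/3}\}$ with randomization and $\min\{N,\eps^{-1}\}$ without it, up to polylogarithmic factors in the signal length $N$. For the lower bounds, we construct signals whose near-optimal windows all put constant mass on one short edge of the polytope. The preferred end of that edge reveals the sign of an inner product between two parts of the signal. For the upper bounds, we blur the ends of each rectangle over a fraction $1/B$ of its length. This changes all losses by a relative amount $O(1/B)$, and the blurred losses can be computed from about $B$ stored numbers. A sketch of the same size reduces the error by a further factor $\sqrt{B}$, which leads to $\eps\approx B^{-3/2}$.

\section{Preliminaries}

\subsection{Problem Definition}

We use the setting of \cite{source}. The signal $\bs y=\{y_n\}_{n=1}^N$ has odd length $N=2K+1$ and is extended periodically. Norms of signals are taken over one period, and $\|\cdot\|$ is the Euclidean norm. The autocorrelation is
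\begin{align}
r_k=\sum_{n=1}^N y_ny_{n+k},\qquad k\in\mathbb Z.
\end{align}
We regard windows as finitely supported sequences on $\mathbb Z$. We write $*$ for convolution and $\langle\bs u,\bs r\rangle=\sum_k u_kr_k$.

For $1\le i\le K$, the rectangle $\bs v_i$ has the weights
\begin{align}
v_{i,k}=\begin{cases}\frac1{2i},&1\le|k|\le i,\\0,&\text{otherwise.}\end{cases}
\end{align}
The symmetric tapered windows with zero center weight are exactly the mixtures $\bs w=\sum_ip_i\bs v_i$, where $\bs p$ is a probability vector. Nothing is lost by assuming symmetry \cite{source}. The loss of such a window is
\begin{align}
L(\bs w)=\|\bs y-\bs w*\bs y\|^2=\bs p^T\bs Q\bs p,\label{eq:loss}
\end{align}
where $\bs Q$ is the Gram matrix of the residuals $\bs y-\bs v_i*\bs y$. It is denoted by $\tilde{\bs Q}$ in \cite{source}, where the polytope is the convex hull of the columns of its square root.

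\subsection{Memory and Near-Optimal Windows}

We assume that the samples are integers with $|y_n|\le N^\kappa$, for a fixed $\kappa\ge1$. Implied constants depend only on $\kappa$.

\begin{definition}
Let $0\le\eps\le1$. A tapered window is \emph{$\eps$-optimal} if its loss is at most $1+\eps$ times the minimum of \eqref{eq:loss}. In the \emph{rectangle problem}, both the window and the minimum are restricted to $\{\bs v_1,\ldots,\bs v_K\}$.
\end{definition}

\begin{definition}\label{def:memory}
A $P$-pass algorithm knows $N$ and $\eps$, reads $y_1,\ldots,y_N$ in this order $P$ times, and computes a window from its final state. Its \emph{memory} is the largest number of bits it retains after processing a sample, including stored random seeds. On every signal, the output must be $\eps$-optimal, with probability at least $2/3$ if the algorithm is randomized.
\end{definition}

Thus memory measures the size of the summary, and the work of extracting a window from it is not charged. Our lower bounds allow unlimited computation, while our algorithms take time polynomial in $N$.

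\begin{remark}\label{rem:trivial}
Storing the signal solves the problem exactly with $O(N\log N)$ bits. For a constant signal, every window is optimal, and this case can be recognized with $O(\log N)$ bits.
\end{remark}

\section{Lower Bounds}

\subsection{A Family of Signals}

Let $S_i=\sum_{k=1}^ir_k$. Expanding the square in \eqref{eq:loss} gives
\begin{align}
L(\bs w)=r_0-2\sum_{i=1}^Kp_i\frac{S_i}{i}+\|\bs w*\bs y\|^2.\label{eq:linear}
\end{align}
We construct signals for which $S_i$ is large and positive at only two adjacent indices. Throughout this section, $m$ is an integer larger than a suitable absolute constant, and $N\ge20m$.

\begin{definition}\label{def:signal}
Let $h=3m-1$ and $A=30\lceil\sqrt m\rceil$. Given $\bs s,\bs t\in\{-1,1\}^m$, put $T=\sum_js_jt_j$ and $\bs y=\bs d+\bs b$. The first $6m$ samples of $\bs d$ are
\begin{align*}
&s_1,-s_1,0,\ \ldots,\ s_m,-s_m,0,\\
&t_1,-t_1,0,\ \ldots,\ t_m,-t_m,0,
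\end{align*}
and the others are zero. The only nonzero samples of $\bs b$ are
\begin{align*}
b_{10m}=b_{10m+h}=2A,\qquad b_{10m+h+2}=-A.
\end{align*}
\end{definition}

These samples are integers of magnitude at most $N$, and $A^2=\Theta(m)$. The three spikes in $\bs b$ single out the rectangles $\bs v_h$ and $\bs v_{h+1}$, and $\bs d$ decides between them.

\begin{proposition}\label{thm:signal}
The signal in Definition~\ref{def:signal} has the following properties.
\begin{enumerate}
\item $r_0\le10A^2$ and $r_{h+1}=2T$.
\item The partial sums satisfy
\begin{align*}
S_i&\le-2m,&&1\le i<h,\\
|S_i-2A^2|&\le A^2/100,&&i\in\{h,h+1\},\\
S_i&\le A^2/100,&&h+1<i\le K.
\end{align*}
\item $\|\bs v_i*\bs r\|_\infty\le18A^2/i$ for $1\le i\le K$.
\item $L(\bs v_h)\le r_0-0.45A^2/h$.
\end{enumerate}
\begin{proof}
Among the lags $1,\ldots,K$, the autocorrelation of $\bs b$ is nonzero only at $2$, $h$ and $h+2$, where it equals $-2A^2$, $4A^2$ and $-2A^2$. The supports of $\bs d$ and $\bs b$ are at cyclic distance more than $4m$, so there are no cross terms at lags up to $h+1=3m$. Hence
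\begin{align}
r_0=9A^2+4m,\quad r_1=-2m,\quad r_{h+1}=2T.
\end{align}
This gives the first property, and the second one for $i=1$.

Every sum of consecutive samples of $\bs d$ has magnitude at most $2$. Therefore, the sum of $r_k$ over any interval of lags differs from the corresponding sum for $\bs b$ alone by at most
\begin{align}
2\|\bs d\|_1+4\|\bs b\|_1=8m+20A\le A^2/100.\label{eq:perturb}
\end{align}
For $\bs b$ alone, the partial sum up to $i$ is $-2A^2$ for $2\le i<h$, is $2A^2$ for $i\in\{h,h+1\}$, and is zero for $h+1<i\le K$. The second property follows.

Over an interval of at most $N$ lags, the sum for $\bs b$ has magnitude at most $\|\bs b\|_1^2=25A^2$. Each entry of $2i\,\bs v_i*\bs r$ is a sum of $\bs r$ over such an interval, minus one value $r_k$. Since $|r_k|\le r_0\le 10A^2$, the third property follows from \eqref{eq:perturb}.

The signal $2h\,\bs v_h*\bs b$ takes each of the values $2A$, $3A$ and $A$ at $h+O(1)$ positions. It has $O(1)$ other nonzero entries, each of magnitude $O(A)$. Thus
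\begin{align}
\|\bs v_h*\bs b\|^2=\frac{(14h+O(1))A^2}{4h^2}.
\end{align}
The signal $\bs v_h*\bs d$ has $O(m)$ nonzero entries of magnitude at most $3/(2h)$, so its norm is $O(m^{-1/2})$. As $A^2/h=\Theta(1)$, we get $\|\bs v_h*\bs y\|^2=(3.5+o(1))A^2/h$ for $m\to\infty$, uniformly in $\bs s$, $\bs t$ and $N$. Substituting this and $2S_h\ge3.98A^2$ into \eqref{eq:linear} proves the fourth property.
\end{proof}
\end{proposition}

\subsection{Localization on an Edge of the Polytope}

A near-optimal window may mix many rectangles. We next show that no such mixture can conceal the sign of $T$.

\begin{lemma}\label{thm:decode}
There are absolute constants $c_0,C_0>0$ with the following property. If $|T|\ge C_0$ and $\eps\le c_0|T|/m^2$, then every $\eps$-optimal window $\bs w=\sum_ip_i\bs v_i$ for the signal in Definition~\ref{def:signal} satisfies
\begin{align*}
p_h+p_{h+1}\ge0.09,\qquad \sgn(p_{h+1}-p_h)=\sgn T.
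\end{align*}
The same holds in the rectangle problem.
\begin{proof}
Let $L_*$ be the minimum loss in the problem considered. In both problems, $L_*\le L(\bs v_h)\le10A^2$. Since $|T|\le m$, taking $c_0\le1/600$ ensures $\eps L_*\le0.05A^2/h$. Hence
\begin{align}
L(\bs w)\le L(\bs v_h)+\eps L_*\le r_0-0.4A^2/h.
\end{align}
The last term of \eqref{eq:linear} is nonnegative, so $\sum_ip_iS_i/i\ge0.2A^2/h$. The bounds on $S_i$ in Proposition~\ref{thm:signal} now give
\begin{align}
2m\sum_{i<h}\frac{p_i}i\le\big(2.01(p_h+p_{h+1})-0.19\big)\frac{A^2}h.
\end{align}
The left side is nonnegative, so $p_h+p_{h+1}\ge0.09$. The right side is $O(1)$, so
\begin{align}
\sum_{i=1}^K\frac{p_i}i\le\sum_{i<h}\frac{p_i}i+\frac1h=O(1/m).\label{eq:flat}
\end{align}

Let $(\alpha,\beta)=(h,h+1)$ if $T>0$, and $(\alpha,\beta)=(h+1,h)$ if $T<0$. Suppose that the claim about the sign fails. Then $p_\alpha\ge p_\beta$, and so $p_\alpha\ge0.04$. Consider
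\begin{align}
\bs w'=\bs w+p_\alpha(\bs v_\beta-\bs v_\alpha).
\end{align}
This is a tapered window, and it is a rectangle if $\bs w$ is one. Its mixture weights also satisfy the bound $O(1/m)$ in \eqref{eq:flat}.

We compare $\bs w$ and $\bs w'$ term by term in \eqref{eq:linear}. For the linear term, we have
\begin{align}
\frac{S_\beta}\beta-\frac{S_\alpha}\alpha
&=(\sgn T)\left(\frac{r_{h+1}}{h+1}-\frac{S_h}{h(h+1)}\right)\nonumber\\
&=\frac{2|T|}{3m}+O(1/m).
\end{align}
For the quadratic term, we have
\begin{align}
\|\bs w*\bs y\|^2-\|\bs w'*\bs y\|^2=\langle\bs w-\bs w',(\bs w+\bs w')*\bs r\rangle.\label{eq:quad}
\end{align}
Here $\|\bs w-\bs w'\|_1\le\|\bs v_h-\bs v_{h+1}\|_1=2/(h+1)$. Moreover, \eqref{eq:flat} and the third property in Proposition~\ref{thm:signal} give
\begin{align}
\|(\bs w+\bs w')*\bs r\|_\infty=O(A^2/m)=O(1).
\end{align}
Thus \eqref{eq:quad} is $O(1/m)$. For sufficiently large $C_0$, it follows that
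\begin{align}
L(\bs w)-L(\bs w')\ge\frac{0.16|T|}{3m}-O(1/m)\ge\frac{|T|}{20m}.
\end{align}
On the other hand,
\begin{align}
L(\bs w)-L(\bs w')\le\eps L_*\le10c_0A^2|T|/m^2.
\end{align}
Since $A^2=O(m)$, these two bounds contradict each other when $c_0$ is small enough.
\end{proof}
\end{lemma}

\subsection{Reduction from Communication Problems}

Suppose that Alice holds $\bs s$, Bob holds $\bs t$, and they are promised that $|T|\ge2\sqrt m$. By \cite[Theorem 2.6]{ghd}, any randomized protocol that finds $\sgn T$ with probability at least $2/3$ exchanges $\Omega(m)$ bits, regardless of the number of rounds.

\begin{lemma}\label{thm:lower}
A $P$-pass algorithm needs $\Omega(\min\{N,\eps^{-2/3}\}/P)$ bits of memory. If it is deterministic, it needs $\Omega(\min\{N,\eps^{-1}\}/P)$ bits. Each bound holds whenever its minimum exceeds an absolute constant, and each holds for the rectangle problem as well.
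\begin{proof}
In Definition~\ref{def:signal}, Alice knows the first $3m$ samples and Bob knows all the others. They can therefore run the algorithm by exchanging its state $2P-1$ times. Whenever Lemma~\ref{thm:decode} applies, an $\eps$-optimal output tells Bob the sign of $T$.

For the first bound, take $m=\lfloor\min\{N/20,(c_0/\eps)^{2/3}\}\rfloor$. Then Lemma~\ref{thm:decode} applies to all inputs with $|T|\ge2\sqrt m$, so the memory is $\Omega(m/P)$.

For the second bound, let $m=3k$ be the largest multiple of $3$ not exceeding $\min\{N/20,c_0/(6\eps)\}$. Now Lemma~\ref{thm:decode} applies whenever $|T|\ge m/6$. By Hoeffding's inequality, at most a fraction $e^{-k/16}$ of the vectors in $\{-1,1\}^{2k}$ have inner product greater than $k/2$ with a given one. Greedy selection thus yields a code with at least $e^{k/16}$ words and pairwise inner products at most $k/2$.

Give each player a codeword. Alice appends $k$ ones to obtain $\bs s$, and Bob appends $k$ minus ones to obtain $\bs t$. Then $T=k$ if the codewords agree, and $T\le-k/2$ otherwise. The players can thus test equality of codewords, for which a deterministic protocol needs $\Omega(k)$ bits \cite{kn}.
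\end{proof}
\end{lemma}

\section{Reformulation in Small Memory}

We now match Lemma~\ref{thm:lower} by estimating every entry of $\bs Q$ with a small relative error. In view of Remark~\ref{rem:trivial}, we assume that $N$ is large and that the signal is not constant.

\subsection{Spectral Form}

For $1\le a\le K$, let $\theta_a=2\pi a/N$ and $\mu_a=\|\bs\xi_a\|^2$, where
\begin{align}
\bs\xi_a=\sqrt{\frac2N}\sum_{n=1}^Ny_n(\cos n\theta_a,\ \sin n\theta_a)\in\mathbb R^2.\label{eq:xi}
\end{align}
With $\mu_0=(\sum_ny_n)^2/N$ and $\theta_0=0$, Fourier inversion gives $r_k=\sum_{a=0}^K\mu_a\cos k\theta_a$. Write $\hat u(\theta)=\sum_ku_k\cos k\theta$. For any two symmetric, finitely supported probability distributions $\bs u,\bs u'$ on $\mathbb Z$, we obtain
\begin{multline}
\sum_{a=1}^K\mu_a(1-\hat u(\theta_a))(1-\hat u'(\theta_a))\\
=r_0-\langle\bs u,\bs r\rangle-\langle\bs u',\bs r\rangle+\langle\bs u*\bs u',\bs r\rangle.\label{eq:parseval}
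\end{multline}
In particular, with $f_i=1-\hat v_i$,
\begin{align}
Q_{ij}=\sum_{a=1}^K\mu_af_i(\theta_a)f_j(\theta_a).\label{eq:Q}
\end{align}

\begin{proposition}\label{thm:shape}
For $0<\theta\le\pi$, we have $|\hat v_i(\theta)|\le\pi/(i\theta)$ and
\begin{align*}
\frac1{400}\min\{1,i^2\theta^2\}\le f_i(\theta)\le2\min\{1,i^2\theta^2\}.
\end{align*}
Moreover, $Q_{ij}=\Omega(N^{-4})$ for all $i,j$.
\begin{proof}
Summing a geometric series gives $|i\hat v_i(\theta)|\le1/\sin(\theta/2)\le\pi/\theta$. The upper bound on $f_i$ follows from
\begin{align}
f_i(\theta)=\frac1i\sum_{k=1}^i(1-\cos k\theta).
\end{align}
If $i\theta\ge2\pi$, then $f_i(\theta)\ge1/2$. Otherwise, let $k_0=\max\{1,\lfloor i/2\rfloor\}\ge i/3$. For $k\le k_0$, we have $k\theta\le\pi$, and hence $1-\cos k\theta\ge2k^2\theta^2/\pi^2$. These terms alone give
\begin{align}
f_i(\theta)\ge\frac{2k_0^3\theta^2}{3\pi^2i}\ge\frac{i^2\theta^2}{400}.
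\end{align}
Finally, $\sum_{a\ge1}\mu_a$ is the sum of the squared deviations of the samples from their mean. It is at least $1/2$ for a nonconstant integer signal. Since $\theta_a\ge1/N$, the last claim follows from \eqref{eq:Q}.
\end{proof}
\end{proposition}

Let $q=\lceil C_1\log N\rceil$ for a large constant $C_1$. We call an error \emph{negligible} if it is at most $N^{O(1)}2^{-q}$, with an exponent independent of $C_1$. By Proposition~\ref{thm:shape}, we can choose $C_1$ so that the negligible errors below add up to at most $N^{-3}Q_{ij}$ in each entry. All real coefficients that we use can be evaluated to the required precision in polynomial time.

\subsection{Blurred Rectangles}

Fix an integer $B$ with $q\le B\le N$, and let $G(x)=e^{-x^2}$.

\begin{definition}
For $\ell\ge1$, let $\bs g_\ell$ be the probability distribution on the integers $|k|\le q\ell$ with weights proportional to $G(k/\ell)$. For $B<i\le K$, let $\ell_i$ be the unique number in $[i/B,2i/B)$ for which $N/\ell_i$ is a power of two. The \emph{blurred rectangles} are
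\begin{align*}
\bs u_i=\begin{cases}\bs v_i,&i\le B,\\ \bs v_i*\bs g_{\ell_i},&i>B.\end{cases}
\end{align*}
We put $F_i=1-\hat u_i$ and $H_{ij}=\sum_{a=1}^K\mu_aF_i(\theta_a)F_j(\theta_a)$.
\end{definition}

Since $1<\ell_i<N$, only $O(\log N)$ scales occur. Since $q\le B$, the window $\bs u_i$ is supported on $|k|\le3i$. The blurred rectangles serve only to estimate $\bs Q$, so their center weights need not vanish.

\begin{proposition}\label{thm:blur}
Uniformly in $i$, $j$ and $0<\theta\le\pi$,
\begin{align*}
|f_i(\theta)f_j(\theta)-F_i(\theta)F_j(\theta)|=O(1/B)\,f_i(\theta)f_j(\theta).
\end{align*}
Consequently, $|Q_{ij}-H_{ij}|=O(1/B)\,Q_{ij}$.
\begin{proof}
It suffices to show that $|f_i-F_i|=O(f_i/B)$ for $i>B$. Put $\ell=\ell_i$. The normalizing sum of $\bs g_\ell$ is $\Omega(\ell)$, and $\sum_kk^2G(k/\ell)=O(\ell^3)$. Thus $\bs g_\ell$ has variance $O(\ell^2)$, and
\begin{align}
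|f_i(\theta)-F_i(\theta)|&=|\hat v_i(\theta)|\,(1-\hat g_\ell(\theta))\nonumber\\
&=|\hat v_i(\theta)|\,O(\min\{1,\ell^2\theta^2\}).
\end{align}
If $i\theta<1$, this is $O(i^2\theta^2/B^2)$. If $i\theta\ge1$, we use $|\hat v_i(\theta)|\le\pi/(i\theta)$ and $\min\{1,\ell^2\theta^2\}\le\ell\theta$ to get $O(\ell/i)=O(1/B)$. By Proposition~\ref{thm:shape}, both bounds are $O(f_i(\theta)/B)$.
\end{proof}
\end{proposition}

\begin{lemma}\label{thm:blocks}
A deterministic one-pass summary of $O(B\log^5N)$ bits determines every $H_{ij}$ up to a negligible error.
\begin{proof}
We use the following routine. Suppose that one period of each of two sequences arrives term by term. Their cyclic correlations at all lags of magnitude at most $6B$ can be computed exactly with $O(B)$ stored numbers. We keep the first $6B$ terms, the latest $6B$ terms and one running sum per lag, and we add the products that wrap around at the end. If the period is at most $12B$, we keep all terms.

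Applying the routine to $\bs y$ gives $r_k$ for $|k|\le6B$. By \eqref{eq:parseval}, it remains to find $\langle\bs u_j,\bs r\rangle$ and $\langle\bs u_i*\bs u_j,\bs r\rangle$ for $j>B$ and $i\le j$. Put $\ell=\ell_j$. Both $\bs u_j$ and $\bs u_i*\bs u_j$ are known convex combinations of translates of $\bs g_\ell$ by integers $k$ with $|k|\le4j\le4B\ell$. The normalizing sum of $\bs g_\ell$ is at least $1$, and the Gaussian tail beyond $q\ell$ has a negligible effect. It therefore suffices to approximate
\begin{align}
\rho_k=\sum_{n=1}^N\sum_{n'\in\mathbb Z}y_ny_{n'}\,G\!\left(\frac{n'-n-k}{\ell}\right)\label{eq:rho}
\end{align}
for $|k|\le4B\ell$.

Write $(n-1)/\ell=\tau_n+\phi_n$ with $\tau_n\in\mathbb Z$ and $0\le\phi_n<1$. For $0\le\alpha<q$, define the block moments
\begin{align}
M_{\tau,\alpha}=\sum_{n:\,\tau_n=\tau}y_n\phi_n^\alpha.
\end{align}
They are periodic in $\tau$ with the integer period $J=N/\ell$, and they can be computed one block after another. The routine above then gives
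\begin{align}
R_{\lambda,\alpha,\beta}=\sum_{\tau=0}^{J-1}M_{\tau,\alpha}M_{\tau+\lambda,\beta}
\end{align}
for $|\lambda|\le6B$ and $0\le\alpha,\beta<q$.

With $\lambda=\tau_{n'}-\tau_n$, the argument of $G$ in \eqref{eq:rho} equals
\begin{align}
(\lambda-k/\ell)+(\phi_{n'}-\phi_n).
\end{align}
If $|\lambda|>6B$, its magnitude is at least $2B\ge q$, so these terms have a negligible sum. In each of the remaining $N^{O(1)}$ terms, we replace $G$ by its Taylor polynomial of degree $q-1$ at $\lambda-k/\ell$. Since $|G(z)|\le e^4$ for $|\operatorname{Im}z|\le2$, Cauchy's estimate gives $|G^{(q)}(x)|/q!\le e^42^{-q}$ for all real $x$. As $|\phi_{n'}-\phi_n|<1$, the total remainder is negligible. Up to a negligible error, $\rho_k$ therefore equals
\begin{align}
\sum_{|\lambda|\le6B}\ \sum_{\alpha+\beta<q}\frac{(-1)^\alpha G^{(\alpha+\beta)}(\lambda-k/\ell)}{\alpha!\,\beta!}\,R_{\lambda,\alpha,\beta}.
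\end{align}

Finally, $N\phi_n$ is an integer. Hence $N^\alpha M_{\tau,\alpha}$, $N^{\alpha+\beta}R_{\lambda,\alpha,\beta}$ and their partial sums are integers of $O(q\log N)$ bits, which we store exactly. There are $O(Bq^2)$ such numbers at each of $O(\log N)$ scales. This gives the stated size.
\end{proof}
\end{lemma}

\subsection{Sketching the Remainder}

The difference $Q_{ij}-H_{ij}$ is a weighted sum of squared Fourier coefficients. We estimate it with a weighted form of the recursive sketch in \cite{recursive}, whose proof we include for completeness.

We need the following guarantee of CountSketch \cite{countsketch}. For a dimension $D$, an integer $W$ and $0<\gamma<1/2$, there is a random matrix with $O(W\log(D/\gamma))$ rows and entries in $\{0,\pm1\}$, specified by $\polylog(DW/\gamma)$ random bits. From its product with any fixed $\bs z\in\mathbb R^D$, one can compute a vector $\tilde{\bs z}$ that satisfies
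\begin{align}
\|\tilde{\bs z}-\bs z\|_\infty\le\|\bs z\|/\sqrt W\label{eq:cs}
\end{align}
with probability at least $1-\gamma$.

\begin{proposition}\label{thm:sketch}
Let $D\le N$ and $1/N\le\delta\le1$. There is a random matrix with $\delta^{-2}\polylog N$ rows and entries in $\{0,\pm1\}$, specified by $\polylog N$ bits, with the following property. For any fixed $\bs z\in\mathbb R^D$ and $\bs\omega\in[-1,1]^D$, its product with $\bs z$ allows us to estimate
\begin{align*}
\Phi(\bs z)=\sum_{a=1}^D\omega_az_a^2
\end{align*}
within $\delta\|\bs z\|^2$, with probability at least $1-N^{-4}$. The matrix does not depend on $\bs\omega$.
\begin{proof}
Let $\Lambda=\lceil\log_2(20D)\rceil$ and $W=\lceil(90\Lambda/\delta)^2\rceil$. Draw independent vectors $\bs\sigma_0,\ldots,\bs\sigma_{\Lambda-1}$, each consisting of $D$ pairwise independent uniform signs. Put $\bs z_0=\bs z$ and $z_{k+1,a}=z_{k,a}(1-\sigma_{k,a})/2$. Then $\Phi(\bs z_k)-2\Phi(\bs z_{k+1})=\sum_a\sigma_{k,a}\omega_az_{k,a}^2$, and hence
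\begin{align}
\Phi(\bs z)=2^\Lambda\Phi(\bs z_\Lambda)+\sum_{k<\Lambda}2^k\sum_a\sigma_{k,a}\omega_az_{k,a}^2.\label{eq:telescope}
\end{align}
For each $k<\Lambda$, keep an independent CountSketch of $\bs z_k$ with $\gamma=1/(20\Lambda)$. Let $\bar{\bs z}_k$ be its output, with all but the $W$ entries of largest magnitude set to zero. Our estimate is the double sum in \eqref{eq:telescope} with $\bar z_{k,a}$ in place of $z_{k,a}$.

Let $E_k$ be the event that \eqref{eq:cs} holds for $\bs z_k$. On $E_k$, we have $\|\bar{\bs z}_k\|\le2\|\bs z_k\|$, so each discarded entry has magnitude at most $2\|\bs z_k\|/\sqrt W$. Thus $\|\bs z_k-\bar{\bs z}_k\|_\infty\le3\|\bs z_k\|/\sqrt W$, and
\begin{align}
\sum_a(z_{k,a}^2-\bar z_{k,a}^2)^2&\le\|\bs z_k-\bar{\bs z}_k\|_\infty^2\|\bs z_k+\bar{\bs z}_k\|^2\nonumber\\
&\le81\|\bs z_k\|^4/W.
\end{align}
Let $\Delta_k$ be the error in the $k$th term of the estimate. The signs $\bs\sigma_k$ are independent of $\bs z_k$ and of its CountSketch. Conditioning on the latter two and using pairwise independence, we get
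\begin{align}
\mathbb E\big[|\Delta_k|\,1_{E_k}\big]\le\frac{9\cdot2^k\,\mathbb E\|\bs z_k\|^2}{\sqrt W}=\frac{9\|\bs z\|^2}{\sqrt W}.
\end{align}
By Markov's inequality, $\sum_k|\Delta_k|1_{E_k}$ exceeds $\delta\|\bs z\|^2$ with probability at most $1/10$. Some $E_k$ fails with probability at most $1/20$, and $\bs z_\Lambda\ne\bs0$ with probability at most $D2^{-\Lambda}\le1/20$. The estimate therefore succeeds with probability at least $4/5$. We take the median of $O(\log N)$ independent copies.
\end{proof}
\end{proposition}

The error in Proposition~\ref{thm:sketch} is proportional to the energy of the sketched vector. For the whole spectrum, this energy can be far larger than $Q_{ij}$. We avoid the difficulty by treating each octave separately.

\begin{lemma}\label{thm:estimate}
A randomized one-pass summary of $B\polylog N$ bits yields a matrix $\hat{\bs Q}$ such that, with probability at least $1-1/N$,
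\begin{align*}
|\hat Q_{ij}-Q_{ij}|=O(B^{-3/2})\,Q_{ij}\qquad\text{for all }i,j.
\end{align*}
\begin{proof}
We obtain $\bs H$ from Lemma~\ref{thm:blocks}. We split the frequency indices $1,\ldots,K$ into the octaves $\{1\},\{2,3\},\{4,\ldots,7\},\ldots$, where the last one may be incomplete. For each octave $I$, we keep the sketch of Proposition~\ref{thm:sketch} for the vector $(\bs\xi_a)_{a\in I}$, with $\delta=B^{-1/2}$.

This sketch is linear in $\bs y$, so it can be updated when a sample arrives, one frequency at a time, without storing the vectors $\bs\xi_a$. We round the coefficients of $y_n$ in \eqref{eq:xi} to multiples of $2^{-q}$. This changes each $\mu_a$ negligibly, and every counter can then be stored exactly in $O(\log N)$ bits.

Fix $i,j$ and put $\psi_a=(f_if_j-F_iF_j)(\theta_a)$, so that
\begin{align}
Q_{ij}-H_{ij}=\sum_I\sum_{a\in I}\psi_a\mu_a.
\end{align}
By Proposition~\ref{thm:shape}, $f_if_j$ varies by at most a constant factor within an octave. Together with Proposition~\ref{thm:blur}, this gives
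\begin{align}
\max_{a\in I}|\psi_a|=O(1/B)\min_{a\in I}f_i(\theta_a)f_j(\theta_a).
\end{align}
We give both coordinates of $\bs\xi_a$ the weight $\psi_a$, rescaled to lie in $[-1,1]$. The sketch then estimates $\sum_{a\in I}\psi_a\mu_a$ within
\begin{align}
\delta\max_{a\in I}|\psi_a|\sum_{a\in I}\mu_a=O(B^{-3/2})\sum_{a\in I}\mu_af_i(\theta_a)f_j(\theta_a).
\end{align}
By \eqref{eq:Q}, these errors add up to $O(B^{-3/2})Q_{ij}$, which also absorbs the negligible errors. A union bound over the $O(N^2\log N)$ triples $(i,j,I)$ gives the stated probability.
\end{proof}
\end{lemma}

\subsection{Projection from the Summary}

Since $\bs Q$ and $\bs p$ are nonnegative, a relative error bound for the entries of $\bs Q$ also holds for every loss $\bs p^T\bs Q\bs p$. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $N$ be odd and $0\le\eps\le1$. Define
\begin{align*}
\mathcal M=\begin{cases}\min\{N,\eps^{-2/3}\},&\text{for randomized algorithms,}\\ \min\{N,\eps^{-1}\},&\text{for deterministic algorithms,}\end{cases}
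\end{align*}
with $\mathcal M=N$ when $\eps=0$.
\begin{enumerate}
\item If $\mathcal M$ exceeds an absolute constant, every $P$-pass algorithm that finds an $\eps$-optimal tapered window needs $\Omega(\mathcal M/P)$ bits of memory.
\item One pass, polynomial time and $\mathcal M\polylog N$ bits of memory suffice.
\end{enumerate}
Both statements also hold for the rectangle problem.
\begin{proof}
The first statement is Lemma~\ref{thm:lower}. For the second, let $C$ be a large constant and $B=\max\{q,\lceil C\mathcal M\rceil\}$. If $B>N$, we store the signal as in Remark~\ref{rem:trivial}. Otherwise $\mathcal M<N$, and so $\eps\ge N^{-3/2}$. Put $\eta=\eps/10$. We obtain a rational matrix $\hat{\bs Q}$ with
\begin{align}
|\hat Q_{ij}-Q_{ij}|\le\eta Q_{ij}\qquad\text{for all }i,j,
\end{align}
from Lemma~\ref{thm:estimate} in the randomized case, and from Proposition~\ref{thm:blur} and Lemma~\ref{thm:blocks} in the deterministic case.

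The matrix $\hat{\bs Q}$ need not be positive semidefinite, so we first restore convexity. Let $f_{i,a}$ be a rational approximation of $f_i(\theta_a)$ with relative error at most $\eta/10$. By linear programming, we find $\nu_1,\ldots,\nu_K\ge0$ such that the entries $Q'_{ij}=\sum_a\nu_af_{i,a}f_{j,a}$ satisfy
\begin{align}
|Q'_{ij}-\hat Q_{ij}|\le2\eta\hat Q_{ij}\qquad\text{for all }i,j.
\end{align}
The choice $\nu_a=\mu_a$ shows that this program is feasible. The matrix $\bs Q'$ is positive semidefinite, and
\begin{align}
(1-3\eta)Q_{ij}\le Q'_{ij}\le(1+4\eta)Q_{ij}.
\end{align}
We now solve the projection problem of \cite{source} for $\bs Q'$, i.e., we minimize $\bs p^T\bs Q'\bs p$ over the simplex. This convex quadratic program is solvable in polynomial time \cite{kozlov}. The true loss of its solution exceeds the optimum by a factor of at most $(1+4\eta)/(1-3\eta)\le1+\eps$. For the rectangle problem, we select the smallest diagonal entry of $\bs Q'$ instead.
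\end{proof}
\end{theorem}

Theorem~\ref{thm:main} settles, up to polylogarithmic factors, how far the data behind the projection of \cite{source} can be compressed as the signal is read. For $\eps\le N^{-3/2}$, and in particular for the exact optimum, no reformulation saves more than a logarithmic factor over storing the signal. For larger $\eps$, optimizing the whole shape of the window takes essentially the same memory as tuning the length of a rectangle. Lemma~\ref{thm:decode} with $T=m$ shows that an $\eps$-optimal window may have to span $\Omega(\min\{N,1/\eps\})$ samples, so the randomized algorithm can design a window that is much longer than its memory. We have not optimized the logarithmic factors or the time per sample.

\end{document}
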